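\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\pE{\widetilde{\mathbb{E}}}
\def\bbG{\mathbb{G}}
\def\cG{\mathcal{G}}
\def\sT{{\sf T}}
\def\id{{\rm I}}
\def\one{{\bf 1}}
\def\Tr{{\sf Tr}}
\def\val{{\sf Val}}
\def\sos{{\sf SOS}}
\def\bC{{\bf C}}
\def\bR{{\bf R}}
\def\bT{{\bf T}}
\def\ee{{\rm e}}
\def\ii{{\rm i}}

\title{Sharp Degree-Four Sum-of-Squares Thresholds for\\ Hidden Cliques in Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the asymptotic value, with its leading constant, of the degree-$4$ Sum of Squares (SOS)
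relaxation of maximum clique on the random graph $\bbG(n,p)$, for $p\to0$ and down to
$p=n^{-2/5+o(1)}$. Deshpande and Montanari proved a lower bound of order $p^4n^{1/3}/\log n$ for this
program. We show that, as $p$ decreases, the value is successively asymptotic to
\[
p^2\sqrt{6n\log(1/p)},\qquad (2np^2)^{1/3},\qquad (n^2p^5/2)^{1/4}.
\]
If the entries of the moment matrix are allowed to be negative, the first expression is replaced by
$2^{-1/6}p^{3/2}\sqrt n$. Sign constraints therefore strengthen degree-$4$ SOS by a polynomial factor.
In two critical windows of densities we determine the value only up to a constant factor.
The lower bounds come from a witness with a nonlinear correction. The matching upper bounds come from
Chebyshev polynomials of random matrices indexed by the edges of the graph.
\end{abstract}

\tableofcontents

\section{Introduction}

A convex relaxation can rule out a hidden structure only if that structure is larger than the value of
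the relaxation on pure noise. For basic semidefinite programs this value is sometimes known exactly.
For higher levels of the Sum of Squares (SOS) hierarchy, one usually knows at best its order of
magnitude. Here we compute it for the hidden clique problem at degree four.

In this problem we observe a graph $G$ on $[n]=\{1,\dots,n\}$ and must decide between two models.
\begin{description}
\item[Hypothesis $H_0$:] $G\sim\bbG(n,p)$, so each pair is an edge independently with probability $p$.
\item[Hypothesis $H_1$:] $G$ is obtained from $\bbG(n,p)$ by completing $k$ random vertices to a clique.
\end{description}
For $p=1/2$, exhaustive search succeeds once $k$ is a large multiple of $\log n$, while the known
polynomial-time methods, starting with \cite{AKS}, need $k$ of order $\sqrt n$.

Feige and Krauthgamer \cite{FK} showed that a bounded number of Lov\'asz--Schrijver rounds cannot beat
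this order. The first lower bounds for higher levels of SOS are due to Meka, Potechin and Wigderson
\cite{MPW} and to Deshpande and Montanari \cite{DM}. The main theorem of \cite{DM} shows that the
degree-$4$ value on $\bbG(n,p)$ is at least of order $p^4n^{1/3}/\log n$, for $p$ down to about
$n^{-1/12}$. An argument of Kelner, described in \cite{HKPRS}, shows that the witness used there cannot
go beyond $n^{1/3}$.

For $p=1/2$, Hopkins, Kothari, Potechin, Raghavendra and Schramm \cite{HKPRS} corrected the witness and
reached $\sqrt n/{\rm polylog}(n)$ at degree four. Barak et al.\ \cite{BHKKMP} obtained $n^{1/2-o(1)}$
at every degree $o(\log n)$; see also \cite{Pang}. Recently Xu, Fu, Qiao and Tao \cite{XFQT} removed
the logarithms at degree four and obtained $c\sqrt n$ for a constant $c>0$. Independent sets in sparse
graphs, which correspond to $p\to1$, are treated in \cite{JPRTX,KPX}. At degree two even the constants
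are known: the value is $(1+o(1))\sqrt n$ for $p=1/2$ \cite{PX}, and about $\sqrt{np}/2$ when $np$ is
a large constant \cite{BKM,BT}. We know of no earlier result that gives the constant at degree four in
a regime where the relaxation has a large gap.

We obtain such a result for $p\to0$. Let $\val(G)$ be the value of the program of \cite{DM}, whose
variables lie in $[0,1]$. Let $\sos(G)$ be the value without this restriction. Their asymptotics
are as follows, where $p_0=n^{-1/8}(\log n)^{-3/8}$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
density & $\val(G)$ & $\sos(G)$\\ \hline
$p_0\ll p\ll1$ & $p^2\sqrt{6n\log(1/p)}$ & $2^{-1/6}p^{3/2}\sqrt n$\\
$n^{-1/5}\ll p\ll p_0$ & $(2np^2)^{1/3}$ & $2^{-1/6}p^{3/2}\sqrt n$\\
$n^{-2/7}\ll p\ll n^{-1/5}$ & $(2np^2)^{1/3}$ & $(2np^2)^{1/3}$\\
$n^{-2/5}(\log n)^{\omega(1)}\le p\ll n^{-2/7}$ & $(n^2p^5/2)^{1/4}$ & $(n^2p^5/2)^{1/4}$
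\end{tabular}
\end{center}
Below the last range both values are $n^{o(1)}$, by monotonicity in $p$. We point out three consequences.
\begin{itemize}
\item The exponent $1/3$ of \cite{DM} is the true one over a polynomial range of densities. In that
range the uncorrected witness is optimal up to a factor $1+o(1)$.
\item The sign constraints matter. At $p=n^{-1/8}$ the ratio $\sos(G)/\val(G)$ is $n^{1/16-o(1)}$.
\item For $p=1/2$ we get $\val(G)\ge c\sqrt n$. This is the order found in \cite{XFQT}, whose notion
of feasibility has an exact size constraint but no sign constraints.
\end{itemize}
We do not determine the constant at a fixed density such as $1/2$. We also obtain only the order of
magnitude when $p\asymp n^{-2/7}$ and, for $\sos(G)$, when $p\asymp n^{-1/5}$.

Several ingredients come from earlier work. The linear part of our correction is that of
\cite{HKPRS}, and our upper bounds start from Kelner's polynomials. Norm bounds for graph matrices
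through vertex separators were developed in \cite{AMP,JPRTX}, and without logarithmic loss, in other
regimes, in \cite{KPX,XFQT}. We prove the version we need by letting a random matrix act on low-degree
random vectors through creation and annihilation operators. This viewpoint is developed for Gaussian
matrices in \cite{BKNPW}. The use of orthogonal polynomials to get a sharp constant follows
\cite{BKM,BT}, and their relation to concatenated graph matrices is central in \cite{PX}. The
nonlinear correction and the matching degree-$4$ certificates appear to be new.

Section \ref{sec:main} states the results. Section \ref{sec:strategy} explains where the four formulas
come from, and Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}

We first give a condition under which a family of witnesses is positive semidefinite. We then state
the asymptotic values of the two relaxations, which are attained within this family. Throughout,
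$G\sim\bbG(n,p)$ and
\[
q=1-p,\qquad L=\log n,\qquad D=n^2p^5/2,\qquad \nu=n(pq)^4 .
\]
Except in Corollary \ref{cor:fixed}, we assume that $p=p(n)$ satisfies
\begin{equation}\label{eq:standing}
p\to0,\qquad D/L^{C}\to\infty\ \text{ for every fixed } C .
\end{equation}
``With high probability'' (w.h.p.) means with probability $1-O(n^{-2})$.

\subsection{Positivity of a corrected witness}

Let $\cG_S$ be the indicator that $S$ is a clique. Put $g_{ij}=\cG_{\{i,j\}}-p$ and $g_{ii}=0$. For
$|S|=4$, define
\[
\xi_S=\nu^{-1/2}\sum_{s\notin S}\prod_{i\in S}g_{si}.
\]
Given a function $\psi$ on $4$-sets, let $A[\psi]$ be the matrix indexed by the edges of $G$ with
\[
A[\psi]_{e,f}=\cG_{e\cup f}\,\psi_{e\cup f}\ \text{ if } e\cap f=\emptyset,\qquad
A[\psi]_{e,f}=0\ \text{ otherwise.}
\]
For $y=(y_S)_{|S|\le4}$, let $M(y)=(y_{I\cup I'})_{|I|,|I'|\le2}$. Our witness has parameters
$k,\gamma,u,\psi$. With $\kappa=k/n$ and $\alpha_m=\kappa^m(\gamma/p)^{\binom m2}$, it is
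\begin{equation}\label{eq:witness}
y_S=\alpha_{|S|}\,\cG_S\quad(|S|\le3),\qquad
y_S=\alpha_4\,\cG_S\,(1+u\xi_S+\psi_S)\quad(|S|=4).
\end{equation}
Note that $\sum_iy_{\{i\}}=k$. For $u=0$ and $\psi=0$ this is a witness of the kind used in \cite{FK,DM}.

\begin{theorem}\label{thm:psd}
Fix $\gamma>1$. Let $k\to\infty$, $u\ge0$ and $\Lambda\ge0$ be deterministic sequences, with $u=0$
unless $p\ge n^{-2/7}$. Put
\[
\beta=\frac{\gamma^5k^2}{2\sqrt D},\qquad
\theta=\frac{\gamma^5k^2\,(\gamma^4k-up^2\sqrt n)}{2np^2},
\]
and suppose that
\begin{equation}\label{eq:cond}
\limsup_{n\to\infty}\big\{\max(\theta,0)+\beta(2+2u+\Lambda)\big\}<1 .
\end{equation}
Then w.h.p.\ $M(y)\succeq0$ for every $\psi$ with $\|A[\psi]\|\le\Lambda\sqrt D$.
\end{theorem}

\subsection{The Sum of Squares threshold for Hidden Clique}

The degree-$4$ relaxation studied in \cite{DM} is
\begin{equation}\label{eq:sdp}
\begin{aligned}
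\text{maximize }\ &\textstyle\sum_{i}y_{\{i\}},\\
\text{subject to }\ &M(y)\succeq0,\quad y_\emptyset=1,\quad y_S=0\text{ if $S$ is not a clique},\\
&0\le y_S\le1\text{ for all $S$}.
\end{aligned}
\end{equation}
Its value is $\val(G)$. Define
\[
k_1=\Big(\frac{n^2p^5}{2}\Big)^{1/4},\quad k_2=(2np^2)^{1/3},\quad
k_3=p^2\sqrt{6n\log(1/p)},\quad k_4=2^{-1/6}p^{3/2}\sqrt n .
\]

\begin{theorem}\label{thm:val}
If $p\ll n^{-2/7}$, let $k_*=k_1$. If $p\gg n^{-2/7}$, let $k_*$ be the positive root of
\[
k_*^3=k_2^3+k_3\,k_*^2 .
\]
For every $\eps>0$ and all large $n$, with probability at least $1-1/n$,
\[
(1-\eps)k_*\le\val(G)\le(1+\eps)k_* .
\]
\end{theorem}

The root lies between $\max(k_2,k_3)$ and $k_2+k_3$. The ranges in the table follow from
\begin{equation}\label{eq:ratios}
(k_1/k_2)^{12}\asymp n^2p^7,\qquad (k_3/k_2)^6\asymp np^8\log^3(1/p),\qquad (k_4/k_2)^6\asymp np^5 .
\end{equation}
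Consider the test that reports a hidden $k$-clique when $\val(G)\ge k$. It never errs under $H_1$.
By Theorem \ref{thm:val}, its error probability under $H_0$ tends to $0$ if $k\ge(1+\eps)k_*$ and to
$1$ if $k\le(1-\eps)k_*$. So $k_*$ is a sharp threshold for this test.

\begin{corollary}\label{cor:fixed}
For every $\eps>0$ there is $p(\eps)>0$ such that, for every fixed $p\le p(\eps)$ and all large $n$,
$|\val(G)/k_3-1|\le\eps$ with probability at least $1-1/n$. For $G\sim\bbG(n,1/2)$ we have
$\val(G)\ge c\sqrt n$ with the same probability, where $c>0$ is an absolute constant.
\end{corollary}
\begin{proof}
If the first claim failed, there would be densities $p_j\to0$ for each of which it fails at infinitely
many $n$. Choosing such sizes $n_j$ growing fast enough contradicts Theorem \ref{thm:val}. The second
claim follows because adding edges cannot decrease $\val$.
\end{proof}

\subsection{The relaxation without sign constraints}

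Let $\sos(G)$ be the value of \eqref{eq:sdp} with its last line removed. Thus $\val(G)\le\sos(G)$.

\begin{theorem}\label{thm:sos}
Let $k_\circ=k_1$ if $p\ll n^{-2/7}$, let $k_\circ=k_2$ if $n^{-2/7}\ll p\ll n^{-1/5}$, and let
$k_\circ=k_4$ if $p\gg n^{-1/5}$. For every $\eps>0$ and all large $n$, with probability at least $1-1/n$,
\[
(1-\eps)k_\circ\le\sos(G)\le(1+\eps)k_\circ .
\]
\end{theorem}

\begin{remark}
For $p\asymp n^{-2/7}$ both values have order $n^{1/7}$, and for $p\asymp n^{-1/5}$ the value $\sos(G)$
has order $n^{1/5}$. To see this, use \eqref{eq:upper} below, and Theorem \ref{thm:psd} with
$u=\Lambda=0$ and $k=\min(k_1,k_2)/2$.
\end{remark}

\section{Further definitions and proof strategy}\label{sec:strategy}

Let $g=(g_{ij})$. For edges $e,f$ of $G$ and a vertex $s$, define
\[
R_{e,s}={\mathbb I}(s\in e),\qquad B_{e,s}=\prod_{i\in e}g_{si},\qquad \Pi=\frac{RR^\sT}{np}.
\]
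Let $K_{e,f}=g_{jl}$ if $e=\{i,j\}$ and $f=\{i,l\}$ with $j\ne l$, and $K_{e,f}=0$ otherwise. For
$b\in\{0,1\}$, let
\[
(X_b)_{e,f}=\frac{(\xi_{e\cup f})^b}{q^2\sqrt D}\prod_{i\in e,\,j\in f}g_{ij}
\]
for disjoint edges $e,f$, and let the other entries be zero. Call $\rho$ an \emph{admissible
functional} if $\rho(Y)=\Tr(YN)$, where $N\succeq0$ is indexed by the edges of $G$, $\Tr N=1$, and
$N_{e,f}=0$ unless $e\cup f$ is a clique. Then $|\rho(Y)|\le\|Y\|$, and $\rho(Y)$ depends only on the
entries of $Y$ at cliques. The normalized edge block of a feasible $M(y)$ defines such a functional.

The rest of this section is informal. A typical edge lies in about $D$ copies of $K_4$, and $X_0,X_1$
behave like Wigner matrices with bulk spectrum $[-2,2]$. After the rows indexed by $\emptyset$ and by
vertices are eliminated, the essential part of $M(y)/\alpha_2$ is
\[
\id+\beta X_0+\beta uX_1+\beta D^{-1/2}A[\psi]-\theta\,BB^\sT/\|B\|^2 .
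\]
This explains \eqref{eq:cond}. For $u=0$, the conditions $2\beta<1$ and $\theta<1$ give $k_1$ and
$k_2$. To go far beyond $k_2$ we must cancel $\theta$ by taking $u\approx k/(p^2\sqrt n)$. The condition
$2\beta u<1$ then gives $k_4$.

With sign constraints, $\phi=1+u\xi+\psi$ must be nonnegative. Regard $\xi$ as a standard Gaussian and
$\phi$ as a density that shifts its mean to $u$. The smallest possible $\E\phi^2$ is roughly
$\ee^{u^2/2}$, and a narrow bump around $u$ achieves it. The condition $\beta^2\E\phi^2\lesssim1$ becomes
$p^3\ee^{u^2/2}\lesssim1$, up to logarithms. Hence $u^2\approx6\log(1/p)$, which gives $k_3$.

To implement the bump, fix $v\in(0,1)$. For a $4$-set $S$ and $s\notin S$, put
$\zeta_s=\nu^{-1/2}\prod_{i\in S}g_{si}$, and define
\begin{equation}\label{eq:bump}
\Phi_S(z)=\prod_{s\notin S}(1+z\zeta_s),\qquad
\phi^u_S=\E_\omega\,\Phi_S(u+\ii\omega),\qquad\omega\sim{\sf N}(0,v).
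\end{equation}
This real number approximates the density of ${\sf N}(u,1-v)$ with respect to ${\sf N}(0,1)$ at $\xi_S$.
It is multilinear in the $\zeta_s$, which keeps the expansion of $A[\phi^u]$ simple.

For the upper bounds, Cauchy--Schwarz shows that a large value forces $\rho(A[1])$ and $\rho(BB^\sT)$
to be large. The spectral bound $\rho(X_b)\lesssim1$ does not give the right constant. We show that
$\rho$ nearly annihilates every Chebyshev polynomial of $X_b$ of degree at least two, and deduce
$\rho(X_b)\le1/2+o(1)$. Under sign constraints we also dominate the upper tail of $\xi$ by the bumps
\eqref{eq:bump}.

\section{Proofs}\label{sec:proofs}

\subsection{Definitions and notations}

We write $a\lesssim b$ for $a=O(b)$, and $a\lll b$ if $aL^C/b\to0$ for every fixed $C$. Constants may
depend on the fixed parameters $\gamma,v,\eps$ and on fixed shapes. In a matrix identity, $o(a)$ is a
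matrix of operator norm $o(a)$. A matrix indexed by edges is extended by zeros to all pairs when
convenient. The identity $\id$ on edges then becomes ${\rm diag}(\cG_e)$.

Put $w_c=n^cp^{\binom c2}$. By \eqref{eq:standing},
\begin{equation}\label{eq:weights}
w_0\lll w_1\lll w_2\lll\min(w_3,w_4),\qquad\text{and}\qquad w_2\lll w_5\ \text{ if } p\ge n^{-2/7}.
\end{equation}

\subsection{Main technical results and proofs of the theorems}

The theorems follow from three propositions, which are proved in Sections
\ref{sec:expand}--\ref{sec:bump}.

\begin{proposition}\label{prop:expand}
The following hold w.h.p.
\begin{enumerate}
\item[(a)] $\|g\|\lesssim\sqrt{np}$, $\|\Pi\|\lesssim1$, $\|K\|\lesssim\sqrt{np^2}$ and
$\|B\|^2\le(1+o(1))\,n^2p^3/2$.
\item[(b)] $A[1]=p^4\one\one^\sT+p^3RgR^\sT+p^2(BR^\sT+RB^\sT)+\sqrt D\,X_0+o(\sqrt D)$.
\item[(c)] If $p\ge n^{-2/7}$, then $A[\xi]=p^4\nu^{-1/2}BB^\sT+\sqrt D\,X_1+o(\sqrt D)$.
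\item[(d)] Uniformly over admissible $\rho$, we have $\rho(BB^\sT)=(1+o(1))\,np^2+\sqrt\nu\,\rho(A[\xi])$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:edge}
Let $b=0$, or let $b=1$ and $p\ge n^{-2/7}$. Fix $\eps>0$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] $X_b\succeq-(2+o(1))\id-b\Pi$.
\item[(b)] Every admissible $\rho$ satisfies $\rho(A[\xi^b])\le(1+\eps)\sqrt D/2$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:bump}
Let $p\ge n^{-2/9}$ and fix $v\in(0,1)$. For each $u\in[0,4\sqrt L]$ the following hold w.h.p., with
all constants and error terms uniform in $u$.
\begin{enumerate}
\item[(a)] For every $4$-set $S$ we have $|\xi_S|\le4\sqrt L$ and
\[
\phi^u_S=\frac{1+o(1)}{\sqrt{1-v}}\exp\Big(\frac{\xi_S^2}{2}-\frac{(\xi_S-u)^2}{2(1-v)}\Big)>0 .
\]
\item[(b)] $\|A[\phi^u-1-u\xi]\|\lesssim\sqrt D\,\ee^{u^2/(4v)}+L^{C}\ee^{u^2/(2v)}$.
\end{enumerate}
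\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:psd}]
Rows of $M(y)$ indexed by non-edges vanish, so we delete them. The row indexed by $\emptyset$ is
$(1,\alpha_1\one^\sT,\alpha_2\one^\sT)$. The remaining blocks are
\begin{align*}
M_{11}&=(\alpha_1-\alpha_2p)\id+\alpha_2(p\one\one^\sT+g),\\
M_{21}&=(\alpha_2-\alpha_3p)R+\alpha_3(p^2\one\one^\sT+pRg+B),\\
M_{22}&=(\alpha_2-2\alpha_3p)\id+\alpha_3(pRR^\sT+K)+\alpha_4\big(A[1]+uA[\xi]+A[\psi]\big).
\end{align*}
Given a vector $z=(z_0,z_1,z_2)$, define three scalars and three vectors in ${\mathbb R}^n$ by
\[
(t_0,t_1,t_2)=\Big(z_0,\ \kappa\one^\sT z_1,\ \frac{\kappa^2}{p}\one^\sT z_2\Big),\qquad
(a_0,a_1,a_2)=\Big(z_1,\ \frac\kappa pR^\sT z_2,\ \frac{\kappa^2}{p^3}B^\sT z_2\Big).
\]
By \eqref{eq:cond}, for large $n$ we have $\beta(1+u)\le1$ and $k\le p^{5/4}\sqrt n$. Hence $\kappa/p$,
$\kappa\|g\|/p$ and $\alpha_3\|K\|/\alpha_2$ tend to zero. Also $\alpha_4\sqrt D=\alpha_2\beta$.
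Substituting Proposition \ref{prop:expand}(b,c) gives
\begin{align*}
z^\sT M(y)z={}&\sum_{i,j=0}^2\gamma^{\binom{i+j}2}t_it_j
+\kappa\sum_{i,j=0}^2\gamma^{\binom{i+j+1}2}\langle a_i,a_j\rangle+o(\kappa)\big(|a_0|^2+|a_1|^2\big)\\
&+\big(\alpha_4up^4\nu^{-1/2}-\gamma^{10}\kappa^5p^{-6}\big)|B^\sT z_2|^2\\
&+\alpha_2\,z_2^\sT\big(\id+\beta X_0+\beta uX_1+\beta D^{-1/2}A[\psi]+o(1)\big)z_2 .
\end{align*}
Here we added and subtracted $\kappa\gamma^{10}|a_2|^2$. The $o(\kappa)$ term collects the
contributions of $g$, $Rg$, $RgR^\sT$, $\alpha_2p\,\id$ and $\alpha_3pR$.

The numbers $\gamma^{\binom m2}$ are the moments of a log-normal variable. Both Hankel matrices in the
first line are therefore positive definite. So for some $\delta=\delta(\gamma)>0$ the first line is at least
\[
\delta\kappa|a_1|^2=\alpha_2(\delta k/\gamma)\,z_2^\sT\Pi z_2 .
\]
Since $\nu\le np^4$, the coefficient in the second line is at least $-2\alpha_2\theta/(n^2p^3)$. By the
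bound on $\|B\|$, that line is at least $-\alpha_2(\max(\theta,0)+o(1))|z_2|^2$. By Proposition
\ref{prop:edge}(a), the third line is at least
\[
\alpha_2\big(1-\beta(2+2u+\Lambda)-o(1)\big)|z_2|^2-\alpha_2\,z_2^\sT\Pi z_2 .
\]
The sum of the three bounds is nonnegative, by \eqref{eq:cond} and $k\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:val} and \ref{thm:sos}]
Let $\eps\in(0,1)$, and fix $\gamma>1$ with $\gamma^9(1-\eps)<1$. We apply Theorem \ref{thm:psd} in
three ways.

\emph{No correction.} Suppose $p\ll n^{-2/7}$ or $p\gg n^{-2/7}$. Take $u=0$, $\psi=0$ and
$k=(1-\eps)\min(k_1,k_2)$. Then $\theta=\gamma^9(k/k_2)^3$ and $2\beta=\gamma^5(k/k_1)^2$. One of these
tends to zero by \eqref{eq:ratios}, so \eqref{eq:cond} holds. The witness is nonnegative. Its entries
are at most $1$, because $M(y)\succeq0$ and its diagonal entries are at most $1$.

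\emph{Linear correction.} Suppose $p\gg n^{-1/5}$. Take $k=(1-\eps)k_4$, $\psi=0$ and
$u=\gamma^4k/(p^2\sqrt n)$. Then $\theta=0$, $2\beta u=\gamma^9(1-\eps)^3$ and $u\to\infty$, so
\eqref{eq:cond} holds. Together with the first case, this gives the lower bounds of Theorem \ref{thm:sos}.

\emph{Nonlinear correction.} It remains to treat $\val$ for $p\gg n^{-2/7}$. If $k_3/k_2\to0$, the
first case suffices. Passing to subsequences, we may therefore assume $k_3\gtrsim k_2$. Then
$p\ge n^{-1/7}$ and $k_*\lesssim k_3$. Take
\[
k=(1-\eps)k_*,\qquad v=\gamma^4(1-\eps),\qquad u=v\sqrt{6\log(1/p)},\qquad \psi=\phi^u-1-u\xi .
\]
The witness is nonnegative by Proposition \ref{prop:bump}(a). The definition of $k_*$ gives
\[
\theta=\gamma^9(1-\eps)^3\,k_*^2(k_*-k_3)/k_2^3=\gamma^9(1-\eps)^3<1 .
\]
By Proposition \ref{prop:bump}(b) we can take $\Lambda\asymp p^{-3v/2}+L^Cp^{-3}/\sqrt D$. Since
$\beta\lesssim p^{3/2}\log(1/p)$,
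\[
\beta(2+2u+\Lambda)\lesssim\log(1/p)\Big(p^{3(1-v)/2}+\frac{L^C}{np^4}\Big)\to0 .
\]
So $M(y)\succeq0$, and $y_S\le1$ follows as before.
\end{proof}

For the upper bounds we use a version of Kelner's argument that applies to every feasible point.

\begin{lemma}\label{lem:CS}
Let $y$ be feasible for $\sos(G)$, with value $k\to\infty$. Let $\rho$ be the admissible functional
given by the edge block of $M(y)$. Then
\[
\rho(A[1])\ge(1-o(1))\,k^2/2,\qquad \rho(BB^\sT)\ge(1-o(1))\,k\,\rho(A[1]),
\]
where the $o(1)$ terms are $O(p+1/k)$.
\end{lemma}
\begin{proof}
Let $\pE$ be the linear functional with $\pE x_S=y_S$, where $x_S=\prod_{i\in S}x_i$ and $x_i^2=x_i$.
It is nonnegative on squares of quadratics. Put $\Sigma=\sum_ix_i$ and $\mu_j=\pE\Sigma^j$. Note that
$\mu_{j+1}=\sum_s\pE[x_s^2\Sigma^j]$. Cauchy--Schwarz therefore gives $\mu_1^2\le\mu_2$,
$\mu_2^2\le\mu_1\mu_3$ and $\mu_3^2\le\mu_2\mu_4$. Hence
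\[
k\le\mu_2/\mu_1\le\mu_3/\mu_2\le\mu_4/\mu_3,\qquad
\sum_{|S|=j}y_S=\pE\binom\Sigma j=(1+O(1/k))\frac{\mu_j}{j!}.
\]
The edge block has trace $(1+o(1))\mu_2/2$. Each $4$-set occurs in six entries, so
$\rho(A[1])=(1+o(1))\mu_4/(2\mu_2)$. This proves the first claim.

Let $Q_s=\sum_eB_{e,s}x_e$. Since $B_{e,s}=q^2$ on triangles and $B_{e,s}=0$ for $s\in e$,
\[
\sum_s\pE[x_s\Sigma\,Q_s]=3q^2\,\pE\Big[\Sigma\binom\Sigma3\Big]=(1+o(1))\frac{\mu_4}2 .
\]
Also $\sum_s\pE(x_s\Sigma)^2=\mu_3$. By Cauchy--Schwarz,
$\sum_s\pE Q_s^2\ge(1-o(1))\mu_4^2/(4\mu_3)\ge(1-o(1))k\mu_4/4$. Dividing by the trace proves the
second claim.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:val} and \ref{thm:sos}]
Let $y$ be feasible with value $k$. We may assume $k\ge\min(k_1,k_2)$, so that $k\to\infty$. Note that
$\sqrt D=k_1^2$ and $\sqrt{\nu D}\le k_4^3$. Lemma \ref{lem:CS} and Propositions \ref{prop:expand}(d)
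and \ref{prop:edge}(b) give
\begin{equation}\label{eq:upper}
k^2\le(1+2\eps)k_1^2,\qquad\text{and}\qquad k^3\le(1+2\eps)(k_2^3+k_4^3)\ \text{ if } p\ge n^{-2/7}.
\end{equation}
By \eqref{eq:ratios}, this proves Theorem \ref{thm:sos}, and also Theorem \ref{thm:val} when $p\le n^{-2/9}$.

Now suppose that $p\ge n^{-2/9}$, that $y\ge0$ and that $k\ge k_*$. Put $t=\sqrt{6(1+\eps)\log(1/p)}$.
Fix $v<1$ with $(1+\eps)(2-1/v)\ge1$ and $8(1/v-1)\le1/10$. Below, $j$ ranges over the nonnegative
integers with $t+j\le4\sqrt L$, and we apply Proposition \ref{prop:bump} to each $u=t+j$. The total
failure probability is $O(\sqrt L/n^2)$.

All the $\phi^u_S$ are positive, and $\phi^u_S\gtrsim\ee^{u^2/2}$ when $u\le\xi_S<u+1$. So for every $S$,
\begin{equation}\label{eq:dominate}
\xi_S\le t+C\sum_j(j+1)\,\ee^{-(t+j)^2/2}\phi_S^{t+j}.
\end{equation}
Propositions \ref{prop:edge}(b) and \ref{prop:bump}(b) give
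$\rho(A[\phi^u])\le C\sqrt D\,\ee^{u^2/(4v)}+L^C\ee^{u^2/(2v)}$. Multiply \eqref{eq:dominate} by
$y_S\ge0$ and sum over $S$. By the choice of $v$,
\[
\rho(A[\xi])-t\rho(A[1])\le C\sqrt D\,\ee^{-(2-1/v)t^2/4}+L^Cn^{1/10}
\le C\sqrt D\,p^{3/2}+L^Cn^{1/10}\lesssim\nu .
\]
Combining this with Lemma \ref{lem:CS} and Proposition \ref{prop:expand}(d),
\[
(1-o(1))\,k\le t\sqrt\nu+\frac{2np^2+C\nu^{3/2}}{k^2}.
\]
Since $k\ge k_*\ge k_3\gg\sqrt\nu$, we have $\nu^{3/2}/k^2=o(k_3)$. The right side is thus at most
$(1+\eps)(k_3+k_2^3/k_*^2)=(1+\eps)k_*$. As $\eps$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Shapes and the moment method}

For a set $F$ of pairs, let $\chi_F=\prod_{\{i,j\}\in F}(g_{ij}/\sqrt{pq})$, and let $V(F)$ be the set of
vertices covered by $F$. Consider random vectors, indexed by vertices or by pairs, with the $L^2$
norm. Let $\delta_I$ be the coordinate vectors. The \emph{states} $(I,F)=\delta_I\chi_F$ form an
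orthonormal basis. A matrix $Y=Y(G)$ acts on random vectors by multiplication.

Let $\|\bT\|_*$ be the norm of an operator $\bT$ on the span of the states with $|F|\le\ell=C_0L^{12}$.
Write $\bT\approx\bT'$ if $\|\bT-\bT'\|_*=o(1)$. All our estimates hold for every fixed $C_0\ge1$, and
all our operators change $F$ in $O(L^9)$ pairs. So the estimates pass to adjoints and to products of
boundedly many factors.

\begin{lemma}\label{lem:moment}
Let the entries of $Y$ be polynomials of degree $O(L^9)$ in the edge variables.
\begin{enumerate}
\item[(a)] W.h.p.\ $\|Y\|\le(1+o(1))\|Y\|_*$.
\item[(b)] If $Y$ is symmetric, $\|Y\|_*=O(1)$ and $Y\approx\bT$ with $\bT\succeq0$, then w.h.p.\
$\lambda_{\min}(Y)\ge-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $[Y]$ be the compression of $Y$ to the states with $|F|\le\ell$, and let $m=\lceil L^2\rceil$.
Starting from $(I,\emptyset)$, we never leave these states in $2m$ multiplications. Hence
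$\E\Tr(Y^\sT Y)^m\le n^2\|[Y]\|^{2m}$. By Markov's inequality, $\|Y\|\le(1+L^{-1/2})\|[Y]\|$ w.h.p.
This proves (a). For (b), apply the same inequality to $c-Y$, where $c\ge\|Y\|_*$ is a constant. Its
compression has norm at most $c+o(1)$.
\end{proof}

\begin{definition}
A \emph{shape} is a fixed graph $(V,E)$ with an input set $U\subseteq V$ and an output set
$U'\subseteq V$. Each edge is either \emph{centered}, and carries the function $g$, or \emph{solid},
and carries $\cG$ (or $g^2$, where we say so). Every vertex lies in $U\cup U'$ or on a centered edge.
For an injection $\sigma:V\to[n]$, let $h_\sigma$ be the product of the edge functions evaluated on
$\sigma E$. The \emph{matrix of the shape} is $\sum_\sigma h_\sigma\delta_{\sigma U'}\delta_{\sigma U}^\sT$,
divided by the number of automorphisms of the shape.
\end{definition}

Whenever $U$ or $U'$ is a pair, it will be a solid edge. This restricts the matrix to the edges of $G$.

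\begin{definition}
The \emph{weight} of $Z\subseteq V$ is $w(Z)=n^{|Z|}p^{|E(Z)|}$, where $E(Z)$ is the set of all edges
inside $Z$. The set $Z$ is a \emph{separator} if it meets every path of centered edges from $U$ to
$U'$, including one-vertex paths. A separator is \emph{rigid} if there are $|Z|$ vertex-disjoint such
paths, and every component of the centered graph on $V\setminus Z$ meets $U\cup U'$.
\end{definition}

A \emph{transition} from $(\sigma U,F)$ to $(\sigma U',F')$ is a triple $(\sigma,F,F')$ whose
\emph{amplitude} $\E[\chi_{F'}h_\sigma\chi_F]$ is nonzero. The operator of a shape is the sum of its
transitions. Computing the amplitude one pair at a time gives three facts.
\begin{enumerate}
\item[(T1)] $F\triangle F'\subseteq\sigma E$.
\item[(T2)] The image of every centered edge lies in $F\cup F'$.
\item[(T3)] An edge whose image is absent from exactly $c$ of the two sets $F,F'$ contributes a factor
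of modulus at most $p^{c/2}$. For a centered edge with $c=1$ the factor is $\sqrt{pq}$.
\end{enumerate}
We use the Schur test in the following form. Suppose that, in a family of transitions, all amplitudes
have modulus at most $\eta$, at most $N$ leave any state, and at most $N'$ enter any state. Then the
operator of the family has norm at most $\eta\sqrt{NN'}$.

The \emph{type} of a transition is $(P,P')$, where $P=U\cup\sigma^{-1}V(F)$ and
$P'=U'\cup\sigma^{-1}V(F')$. By (T2), every centered edge lies inside $P$ or inside $P'$. Hence
$P\cup P'=V$, and $Z=P\cap P'$ is a separator. For the matrix $Y$ of a shape, let $Y^Z$ be the part
formed by the transitions with separator $Z$.

\begin{lemma}\label{lem:shape}
We have $\|Y^Z\|_*\le L^{O(1)}\sqrt{w(V)/w(Z)}$. If $Z$ is rigid, then $\|Y^Z\|_*\lesssim\sqrt{w(V)/w(Z)}$.
\end{lemma}
\begin{proof}
Fix a type. By (T3), the squared amplitudes are at most $p^{|E\setminus E(P)|+|E\setminus E(P')|}$.
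Given the initial state, there are $L^{O(1)}$ choices for $\sigma$ on $P$, at most $n^{|V\setminus P|}$
for the rest of $\sigma$, and $O(1)$ for $F'$. The count from the final state is symmetric. The Schur
test gives the bound $L^{O(1)}w(V)/\sqrt{w(P)w(P')}$. Finally $w(P)w(P')\ge w(V)w(Z)$, because
$|P|+|P'|=|V|+|Z|$ and $|E(P)|+|E(P')|\le|E|+|E(Z)|$.

Let $Z$ be rigid. We claim that each vertex of $P$ ends a centered path from $U$ whose other vertices
lie in $P\setminus P'$. For a vertex of $P\setminus Z$, its component in $V\setminus Z$ lies in
$P\setminus P'$, so it misses $U'$ and must meet $U$. For a vertex of $Z$, use an initial segment of one
of the disjoint paths, each of which meets $Z$ exactly once.

If $x\in P\setminus P'$, then $\sigma x$ has fewer than $|V|$ neighbors in $F$, by (T1). By (T2), these
include the images of all centered neighbors of $x$. Following the paths from $U$, we find only $O(1)$
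choices for $\sigma$ on $P$. The same holds for $P'$.
\end{proof}

\subsection{Controlling $A[1]$, $A[\xi]$ and $B$}\label{sec:expand}

\begin{proof}[Proof of Proposition \ref{prop:expand}]
Consider a shape with at most four vertices, or with five if $p\ge n^{-2/7}$. Suppose it has two
disjoint centered paths from $U$ to $U'$, and that all its two-element separators are rigid. We have
$w(Z)\ge w_{|Z|}$. So \eqref{eq:weights} and Lemmas \ref{lem:moment} and \ref{lem:shape} give, w.h.p.,
\begin{equation}\label{eq:small}
\|Y\|\lesssim\sqrt{w(V)/w_2}.
\end{equation}

(a) The bound on $g$ is Lemma \ref{lem:shape} for a single centered edge. The bound on $\Pi$ holds
because all degrees are $O(np)$. The bound on $K$ is \eqref{eq:small}, with the paths $i$ and $jl$.

The shape of $B$ has $U=\{s\}$ and $w(V)=w_3$. Separators other than $\{s\}$ have weight at least
$w_2$, and contribute $o(\sqrt{n^2p^3})$. The part with separator $\{s\}$ maps
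\[
(s,F)\ \longmapsto\ \sum_{f}\delta_f\,\cG_f\,\chi_F\prod_{i\in f}g_{si},
\]
where $f$ avoids $\{s\}\cup V(F)$. The summands are orthogonal as $(s,F,f)$ varies, and each has squared
norm $p(pq)^2$. So this part has squared norm at most $n^2p^3/2$.

(b) For disjoint edges $e,f$ of $G$, expand
\begin{equation}\label{eq:H}
\cG_{e\cup f}=\sum_{H\subseteq e\times f}p^{4-|H|}\prod_{(i,j)\in H}g_{ij}.
\end{equation}
If $H$ contains a perfect matching, \eqref{eq:small} bounds the corresponding term by
$O(p^{(4-|H|)/2}\sqrt D)$. This is $o(\sqrt D)$ unless $|H|=4$, in which case the term is $q^2\sqrt DX_0$.

The other sets $H$ are the empty set, the single edges and the two-edge stars. On disjoint pairs
their sum agrees with $p^4\one\one^\sT+p^3RgR^\sT+p^2(BR^\sT+RB^\sT)$. The restriction of this matrix to
intersecting pairs, including the diagonal, is
\[
(p^4+2p^3q)(RR^\sT-\id)+(p^3+2p^2q)K .
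\]
Its norm is $O(np^4+p^3\sqrt n)=o(\sqrt D)$.

(d) Write $BB^\sT=\Delta+\Theta+\sqrt\nu\,\Xi$, according as $|e\cap f|$ is $2$, $1$ or $0$. Then
$\Xi_{e,f}=\xi_{e\cup f}$ for disjoint edges, so $\rho(\Xi)=\rho(A[\xi])$. By Bernstein's inequality,
every diagonal entry of $\Delta$ is $(1+o(1))np^2$. Next,
$\Theta_{\{i,j\},\{i,l\}}=\sum_sg_{si}^2g_{sj}g_{sl}$. This is a shape in which $si$ is solid and carries
$g^2$. Its two-element separators are $\{i,j\}$, $\{i,s\}$ and $\{i,l\}$, and all are rigid. So
$\|\Theta\|\lesssim np^2$ by \eqref{eq:small}. Adding the solid edge $jl$ leaves the entries at cliques
unchanged and multiplies $w(V)$ by $p$. Hence $|\rho(\Theta)|\lesssim np^{5/2}$.

(c) Multiply \eqref{eq:H} by $\xi_{e\cup f}$. This adds to each shape a vertex $s$ with centered edges
to the other four. If $H\ne\emptyset$, an edge of $H$ and a path through $s$ give two disjoint paths.
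No set of two other vertices isolates $s$. So \eqref{eq:small} again gives $O(p^{(4-|H|)/2}\sqrt D)$, and the
term with $|H|=4$ is $q^2\sqrt DX_1$. The term $H=\emptyset$ is
$p^4\Xi=p^4\nu^{-1/2}(BB^\sT-\Delta-\Theta)$, and $p^4\nu^{-1/2}np^2=o(\sqrt D)$.
\end{proof}

\subsection{Controlling $X_0$ and $X_1$}\label{sec:ladder}

Fix $b$ as in Proposition \ref{prop:edge}. Put $X=X_b$ and
$d=Dq^4\nu^b=\tfrac12n^{2+b}p(pq)^{4+4b}$, so that $d\asymp w_{4+b}/w_2$.

\begin{definition}
A \emph{ladder} of length $r$ has disjoint solid edges $U=e_0,e_1,\dots,e_r=U'$, called \emph{rungs}.
Consecutive rungs are joined by four centered edges. If $b=1$, each consecutive pair of rungs also has
its own \emph{apex}, joined to its four vertices by centered edges. Let $X^{(r)}$ be $d^{-r/2}$ times the
matrix of this shape. Thus $X^{(0)}=\id$ and $X^{(1)}=X$.

For $r\ge1$, a \emph{pinched ladder} consists of two ladders of length $r$ whose first rungs share one
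vertex, the \emph{hinge}, and which are otherwise disjoint. Their last rungs are $U$ and $U'$. Let
$N^{(r)}$ be $d^{-r}/(np)$ times its matrix.
\end{definition}

Call a separator \emph{principal} if it is a rung of a ladder, or the hinge of a pinched ladder.

\begin{lemma}\label{lem:ladder}
In $X^{(r)}$ and $N^{(r)}$, the parts with principal separators have $\|\cdot\|_*=O(1)$, and all other
parts have $\|\cdot\|_*=o(1)$. For each fixed $r$, w.h.p.\ and uniformly over admissible $\rho$,
\begin{equation}\label{eq:mask}
\rho(X^{(r)})=o(1)\ \text{ if } r\ge2,\qquad \rho(N^{(r)})=o(1)\ \text{ if } r\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
Principal separators are rigid, and for them $\sqrt{w(V)/w(Z)}$ has the order of the normalization.

Every separator $Z$ contains a rung or the hinge. The shape is a chain of complete graphs on $4+b$
vertices, glued along rungs or the hinge. Start from a rung or hinge contained in $Z$, and add these
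complete graphs one at a time along the chain. Each step multiplies the weight of the part of $Z$ seen
so far by $w_{c'}/w_c$, for some $c\le2$ and $c\le c'\le4+b$. By \eqref{eq:weights}, this factor is
$\ggg1$ whenever $c'>c$. So the weight of a non-principal separator is $\ggg$ that of a principal one.
Lemma \ref{lem:shape} gives the first claim.

For \eqref{eq:mask}, add four solid edges between $U$ and $U'$. This changes neither the entries at
cliques nor the separators and their rigidity. The ratio $w(V)/w(Z)$ does not increase, and for
principal $Z$ it is multiplied by $p^4$. The new matrix therefore has norm $O(p^2)+o(1)$ w.h.p.
\end{proof}

For $T\subseteq[n]$, let $\E_T$ average over all pairs that meet $T$. It is the projection onto the
$\chi_F$ with $V(F)\cap T=\emptyset$. Let $h_{e,f,s}$ be the product of the edge functions of a ladder of
length one with rungs $e,f$ and apex $s$. When $b=0$, omit $s$ throughout. Define the creation operators
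\[
(\bC z)_f=d^{-1/2}\sum_{e,s}h_{e,f,s}\,\E_{f\cup s}z_e,\qquad
(\bR z)_{\{i,j\}}=(np)^{-1/2}\cG_{\{i,j\}}\big(\E_jz_i+\E_iz_j\big).
\]
They are the parts of $X$ and of $R/\sqrt{np}$ with the rigid separator $U$. By Lemma \ref{lem:shape}
they are bounded, and $R/\sqrt{np}\approx\bR$. Hence $\Pi\approx\bR\bR^*$.

\begin{lemma}\label{lem:algebra}
We have $\bC^*\bR=0$ and $\bC^*\bC\approx\id+b\Pi$. For each fixed $r\ge1$,
\begin{equation}\label{eq:factor}
X^{(r)}\approx\sum_{a=0}^r\bC^a(\bC^*)^{r-a},\qquad N^{(r)}\approx\bC^r\bR\bR^*(\bC^*)^r .
\end{equation}
\end{lemma}
\begin{proof}
The adjoint is $(\bC^*z)_e=d^{-1/2}\sum_{f,s}\E_{f\cup s}[h_{e,f,s}z_f]$. For $f=\{i,j\}$, the product
$h_{e,f,s}$ has centered factors joining $j$ to $e$, on which $\cG_f\E_jz_i$ does not depend. So $\bC^*\bR=0$.

Next,
\[
(\bC^*\bC z)_{e'}=d^{-1}\sum_{f,s',e,s}\E_{f\cup s'}\big[h_{e',f,s'}\,h_{e,f,s}\,\E_{f\cup s}z_e\big].
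\]
Averaging over the pairs that meet $f$ kills every term with $e\cup s\ne e'\cup s'$. The terms with
$(e,s)=(e',s')$ sum to $2n^{-2-b}\,\cG_e\sum_{f,s}\E_{f\cup s}z_e$. The operator
$2n^{-2-b}\sum_{f,s}\E_{f\cup s}$ multiplies each $\chi_F$ by $1-O(\ell/n)$. So these terms give $\id$,
up to $\approx$.

If $b=1$, there are also terms with $e=\{i,s'\}$, $e'=\{i,s\}$ and $s\ne s'$. Using $g\cG=q\cG$ on each
of the pairs $e,e'$, such a term equals
\[
d^{-1}q^2p(pq)^7\,\cG_{e'}\,\E_{s'}\big[\cG_e\,\E_{f\cup s}z_e\big].
\]
On the input state $(e,F)$, the sum over $f$ replaces $\E_{f\cup s}$ by
$\binom{n-1-|e\cup V(F)|}2\E_s$. The overall coefficient is then $(1-O(\ell/n))\,q/(np)$, and it depends
only on the input state. Up to this scaling of input states by $1-o(1)$, we obtain exactly the terms of
$\bR\bR^*$ with $e\ne e'$. Those with $e=e'$ have norm $O(1/(np))$. Thus $\bC^*\bC\approx\id+b\Pi$.

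We turn to \eqref{eq:factor}. In $\bC^a$ or $\bC^a\bR$, a step that reuses an earlier vertex contributes
zero, since it averages a centered edge created earlier. So $\bC^a$ is a normalized sum of terms
$h\,\E_T$ over injectively labeled ladders. Here $h$ is the product of the edge functions, and $T$ is the
set of labels outside the first rung. The same holds for $\bC^a\bR$, with the hinge in place of the first rung.

Each product in \eqref{eq:factor} is therefore a normalized sum of terms $h'\,\E_{T'}\E_T\,h$, over two
ladders grown from a common rung or hinge $Z$. If $T\cap T'=\emptyset$, the term equals
$\E_T\,h'h\,\E_{T'}$. It consists of the transitions of the glued shape for which $T'$ avoids $V(F)$ and
$T$ avoids $V(F')$. No proper subset of $Z$ is a separator, and each side of $Z$ is connected to its
boundary. So these are exactly the transitions with separator $Z$.

It remains to bound the terms with $T\cap T'\ne\emptyset$. Apply the Schur test to the two-step
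transitions of the product, using the counts and amplitudes from the proof of Lemma \ref{lem:shape}.
Without any restriction this gives $O(1)$. Requiring $T'$ to meet $T$ replaces the count $n^{|T'|}$ by
$O(n^{|T'|-1})$. These terms therefore have norm $O(n^{-1/2})$. By Lemma \ref{lem:ladder}, this proves
\eqref{eq:factor}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:edge}]
By Lemma \ref{lem:algebra}, $X+2\id+b\Pi\approx(\id+\bC)^*(\id+\bC)$. Part (a) follows from Lemma
\ref{lem:moment}(b).

For (b), Lemmas \ref{lem:algebra} and \ref{lem:moment}(a) show that, for each fixed $r\ge1$, w.h.p.
\begin{align}
XX^{(r)}&=X^{(r+1)}+X^{(r-1)}+b\,\Pi X^{(r-1)}+o(1),\label{eq:rec}\\
X^{(r)}\Pi X^{(r)}&=N^{(r)}+o(1).\label{eq:pinch}
\end{align}
By \eqref{eq:mask} and \eqref{eq:pinch}, $\rho(X^{(r)}\Pi X^{(r)})=o(1)$ for $r\ge1$. This also holds for
$r=0$, since $RR^\sT$ agrees with $2\id+K/q$ at cliques.

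Let $\mathcal J$ be the class of matrices $\sum_rX^{(r)}\Pi Y_r+o(1)$, with boundedly many terms and
$\|Y_r\|=O(1)$. By Cauchy--Schwarz,
\[
\rho(X^{(r)}\Pi Y_r)^2\le\rho(X^{(r)}\Pi X^{(r)})\,\rho(Y_r^\sT\Pi Y_r)=o(1).
\]
So $\rho$ is $o(1)$ on $\mathcal J$. By \eqref{eq:rec}, $X\mathcal J\subseteq\mathcal J$.

Define ${\sf U}_0=1$, ${\sf U}_1=x$ and ${\sf U}_{r+1}=x{\sf U}_r-{\sf U}_{r-1}$. These polynomials are
orthonormal for the semicircle law $\mu$ on $[-2,2]$. By \eqref{eq:rec} and induction,
${\sf U}_r(X)-X^{(r)}\in\mathcal J$. Hence $\rho({\sf U}_r(X))=o(1)$ for $r\ge2$, by \eqref{eq:mask}.
For any fixed polynomial $Q$, expanding $Q^2$ in this basis gives
\[
0\le\rho\big(Q(X)^2\big)=\int Q^2\,{\rm d}\mu+\rho(X)\int xQ^2\,{\rm d}\mu+o(1).
\]
For $Q=(2-x)^m$, the ratio of the second integral to the first tends to $-2$ as $m\to\infty$. A large
fixed $m$ gives $\rho(X)\le1/2+\eps/4$, uniformly in $\rho$. Finally, $A[\xi^b]$ agrees with
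$q^{-2}\sqrt D\,X$ at cliques.
\end{proof}

\subsection{Controlling the nonlinear correction}\label{sec:bump}

In this section $p\ge n^{-2/9}$, so $\nu\gtrsim n^{1/9}$. For a $4$-set $S$, put $\tau_S=\sum_s\zeta_s^2$.
Let $\mathcal R_S$ be the event that $|\xi_S|\le L^7$ and $|\tau_S-1|\le L^{-3}$. The $\zeta_s$ are
independent and centered, with variance $1/n$, and $|\zeta_s|\le\nu^{-1/2}$. By Bernstein's inequality,
for large $n$,
\begin{equation}\label{eq:tails}
{\mathbb P}(\mathcal R_S^c)\le\ee^{-L^{14}/3},\qquad {\mathbb P}\big(|\xi_S|>4\sqrt L\big)\le n^{-7}.
\end{equation}
We drop the subscript $S$ when convenient. For complex $z$,
\begin{equation}\label{eq:Phi}
|\Phi(z)|\le\exp\big(\xi\,{\rm Re}\,z+\tau|z|^2/2\big).
\end{equation}
Shifting the contour in \eqref{eq:bump} shows that, for every real $a$,
\begin{equation}\label{eq:contour}
\phi^u=\frac1{\sqrt{2\pi v}}\int_{\mathbb R}\ee^{(z-u)^2/(2v)}\Phi(z)\,{\rm d}\omega,\qquad z=a+\ii\omega .
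\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:bump}(a)]
By \eqref{eq:tails}, we may assume that $\mathcal R_S$ holds and $|\xi_S|\le4\sqrt L$ for all $S$. Then
$\Phi(z)=\exp(z\xi-z^2/2+o(1))$ uniformly for $|z|\le L$. Let
$\Psi(z)=(z-u)^2/(2v)+z\xi-z^2/2$. Take $a=(u-v\xi)/(1-v)=O(\sqrt L)$, its critical point. Then
\[
\Psi(a+\ii\omega)=\Psi(a)-\frac{1-v}{2v}\,\omega^2,\qquad
\Psi(a)=\frac{\xi^2}2-\frac{(\xi-u)^2}{2(1-v)}=O(L).
\]
The range $|\omega|\le L/2$ contributes $(1+o(1))(1-v)^{-1/2}\ee^{\Psi(a)}$ to \eqref{eq:contour}. By
\eqref{eq:Phi}, the integrand has modulus at most $\exp(O(L)-(1/v-\tau)\omega^2/2)$ everywhere. So the
remaining range contributes $O(\ee^{-cL^2})$, which is negligible.
\end{proof}

Write $\Phi(z)=\sum_jz^j\xi^{(j)}$, where $\xi^{(j)}=\sum_{|W|=j}\prod_{s\in W}\zeta_s$. The next lemma
handles combinations of these polynomials of growing degree.

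\begin{lemma}\label{lem:high}
Let $\psi=\sum_{3\le j\le L^9}c'_j\xi^{(j)}$, with deterministic real coefficients. Then
\[
\|A[\psi]\|_*\lesssim\sqrt D\sum_j\frac{|c'_j|}{\sqrt{j!}}+\ell^2\max_S\|\psi_S\|_*,
\]
where $\|\psi_S\|_*$ is the norm of multiplication by $\psi_S$ on scalar polynomials of degree at most $\ell$.
\end{lemma}
\begin{proof}
Consider first the matrix elements from $(e,F)$ to $(f,F')$ with $f\subseteq V(F)$ and
$e\subseteq V(F')$. Let ${\bf P}_f$ project onto the $\chi_F$ with $f\subseteq V(F)$. This part has the
bilinear form
\[
\sum_{e\cap f=\emptyset}\big\langle{\bf P}_ez'_f,\ \cG_{e\cup f}\,\psi_{e\cup f}\,{\bf P}_fz_e\big\rangle .
\]
We have $\sum_f\|{\bf P}_fz_e\|^2\lesssim\ell^2\|z_e\|^2$, and likewise for $z'$. By Cauchy--Schwarz,
this part has norm $O(\ell^2\max_S\|\psi_S\|_*)$.

For the remaining part we treat each $j$ separately, and prove by the Schur test the bound
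$O(\sqrt{D/j!})$, uniformly in $j$. A transition of $A[\xi^{(j)}]$ is specified by $e,f,W,F,F'$. The six
pairs in $S=e\cup f$ are solid, and the $4j$ pairs between $S$ and $W$ are centered. We include the
normalization $\nu^{-j/2}$ in the amplitude. The Schur test uses only absolute values, so by symmetry it
suffices to treat the transitions with $f\not\subseteq V(F)$. Fix
\[
a=|f\cap V(F)|\in\{0,1\},\qquad m=|W\cap V(F)| .
\]
By (T1) and (T2), the $F'$-neighbors of a vertex of $f\setminus V(F)$ are all of $W$ and at most three
vertices of $S$.

\emph{Case $m<j$.} At least $5-2a$ solid pairs are absent from $F$. By (T3), the squared amplitude is
at most $\nu^{-j}p^{5-2a}(pq)^{4(j-m)}$. The number of transitions leaving a state is at most
\[
CL^{C(a+m)}\,n^{2-a}\,\frac{n^{j-m}}{(j-m)!}.
\]
We claim that at most $CL^{C(a+m)}$ transitions enter a state $(f,F')$. Every vertex of
$W\setminus V(F)$ has $F'$-neighborhood exactly $S$. Hence $e\subseteq V(F')$, and there are $O(\ell^2)$
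choices for $e$. If $a=m=0$ there are only $O(1)$ choices. Indeed, fix a vertex of $f$ and list up to
four of its $F'$-neighbors, taking as many as possible. One of them lies in $W$, and it determines $S$.
Once $e$ and a vertex of $f\setminus V(F)$ are chosen, $W$ is determined. There are then at most $j^m$
choices for $W\cap V(F)$ and $2^{6+4m}$ for $F$. This proves the claim.

Since $j!/(j-m)!\le L^{9m}$, the squared norm of this family is at most
\[
\frac{CD}{j!}\Big(\frac{L^C}{np^2}\Big)^a\Big(\frac{L^C}{\nu}\Big)^m .
\]
The square roots sum to $O(\sqrt{D/j!})$ over $a$ and $m$.

\emph{Case $m=j$.} Fix also $a'=|e\cap V(F')|$. At most $n^{2-a}L^{Cj}$ transitions leave a state, and
at most $n^{2-a'}L^{Cj}$ enter one. As $j\ge3$, at least $11$ or $6$ pairs of the shape are absent from
$F$, for $a=0$ or $1$. Likewise at least $11$, $6$ or $0$ are absent from $F'$, for $a'=0$, $1$ or $2$.
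We have $\max(n^2p^{11},np^6,1)\le n^2p^9$. So the squared norm is at most
\[
L^{Cj}\nu^{-j}(n^2p^9)^2\lesssim\frac Dn\,L^{Cj}\nu^{3-j}\le\frac D{j!},
\]
where the last step uses $j!\le L^{9j}$ and $\nu\gtrsim n^{1/9}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bump}(b)]
We have $\phi^u=\sum_jc_j\xi^{(j)}$ with $c_j=\E(u+\ii\omega)^j$. In particular $c_0=1$ and $c_1=u$. Fix
$\lambda\in(1,1/v)$, and let $\omega'$ be an independent copy of $\omega$. Integrating in the variables
$(\omega\pm\omega')/\sqrt2$,
\[
\sum_{j\ge0}\frac{\lambda^jc_j^2}{j!}=\E\,\ee^{\lambda(u+\ii\omega)(u+\ii\omega')}
=\frac1{\sqrt{1-\lambda^2v^2}}\exp\Big(\frac{\lambda u^2}{1+\lambda v}\Big)\lesssim\ee^{u^2/(2v)} .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:coef}
\sum_j|c_j|/\sqrt{j!}\lesssim\ee^{u^2/(4v)} .
\end{equation}

We next truncate. The contour shift with $a=0$ gives $c_j=\E[\eta(\omega)(\ii\omega)^j]$, where
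$\eta(\omega)=\ee^{u^2/(2v)-\ii u\omega/v}$. Note that $|\eta|\le n^{8/v}$. Define the real numbers
$c'_j=\E[\eta(\omega)(\ii\omega)^j\,{\mathbb I}(|\omega|\le L)]$. Since
$\sum_j|\omega|^j/\sqrt{j!}\lesssim\ee^{\lambda\omega^2/2}$ and $\lambda v<1$,
\begin{equation}\label{eq:coef2}
\sum_j|c_j-c'_j|/\sqrt{j!}\le\ee^{-cL^2}.
\end{equation}
On $\mathcal R_S$, the bound \eqref{eq:Phi} has three consequences:
\[
|\phi^u|\lesssim\ee^{u^2/(2v)},\qquad
\Big|\phi^u-\sum_jc'_j\xi^{(j)}\Big|\le\ee^{-cL^2},\qquad
|\xi^{(j)}|\le(2L)^{-j}\ee^{3L^8}.
\]
The first two follow from \eqref{eq:contour} with $a=0$. The third is Cauchy's estimate on the circle
$|z|=2L$. As $|c'_j|\le n^{8/v}L^j$, the terms with $j>L^9$ sum to $O(\ee^{-cL^2})$. Also
$|\xi^{(2)}|=|\xi^2-\tau|/2\le L^{14}$. With $\psi$ as in Lemma \ref{lem:high}, we conclude that on $\mathcal R_S$
\begin{equation}\label{eq:trunc}
\phi^u-1-u\xi=c_2\xi^{(2)}+\psi+O(\ee^{-cL^2}),\qquad |\psi|\lesssim L^{15}\ee^{u^2/(2v)} .
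\end{equation}

For every graph, $|\psi|\le n^{O(L^9)}$. A polynomial of degree at most $\ell$ and unit $L^2$ norm is
pointwise at most $(\sum_{|F|\le\ell}\chi_F^2)^{1/2}=n^{O(\ell)}$. Both bounds are $\ee^{O(L^{13})}$. By
\eqref{eq:tails}, the complement of $\mathcal R_S$ therefore contributes $o(1)$ to $\|\psi_S\|_*$. Hence
$\|\psi_S\|_*\lesssim L^{15}\ee^{u^2/(2v)}$. Lemmas \ref{lem:high} and \ref{lem:moment}(a), with
\eqref{eq:coef} and \eqref{eq:coef2}, give w.h.p.
\[
\|A[\psi]\|\lesssim\sqrt D\,\ee^{u^2/(4v)}+L^C\ee^{u^2/(2v)} .
\]

Finally, $\nu A[\xi^{(2)}]$ is the matrix of a shape formed by a solid $K_4$ and two apexes. Its
separators with at most two vertices are $U$, $U'$ and the pair of apexes, and all three are rigid.
Larger separators have weight $\ggg w_2$, by \eqref{eq:weights} and $w(V)=np^4w_5$. Lemma \ref{lem:shape}
gives $\|A[\xi^{(2)}]\|\lesssim\sqrt D$ w.h.p., and $|c_2|\lesssim\ee^{u^2/(4v)}$ by \eqref{eq:coef}. All
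the events $\mathcal R_S$ hold w.h.p., and the error term in \eqref{eq:trunc} then contributes
$O(n^2\ee^{-cL^2})$ to the norm. This completes the proof.
\end{proof}

\begin{thebibliography}{BHKKMP19}

\bibitem[AKS98]{AKS} N.~Alon, M.~Krivelevich and B.~Sudakov, \emph{Finding a large hidden clique in a
random graph}, Random Structures Algorithms 13 (1998).

\bibitem[AMP16]{AMP} K.~Ahn, D.~Medarametla and A.~Potechin, \emph{Graph matrices: norm bounds and
applications}, arXiv:1604.03423.

\bibitem[BHKKMP19]{BHKKMP} B.~Barak, S.~B.~Hopkins, J.~Kelner, P.~K.~Kothari, A.~Moitra and A.~Potechin,
\emph{A nearly tight sum-of-squares lower bound for the planted clique problem}, SIAM J. Comput. 48 (2019).

\bibitem[BKM19]{BKM} J.~Banks, R.~Kleinberg and C.~Moore, \emph{The Lov\'asz theta function for random
regular graphs and community detection in the hard regime}, SIAM J. Comput. 48 (2019).

\bibitem[BKNPW26]{BKNPW} A.~S.~Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang,
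\emph{Matrix concentration and equivalent operators on Fock spaces}, arXiv:2610.01982.

\bibitem[BT19]{BT} J.~Banks and L.~Trevisan, \emph{Vector colorings of random, Ramanujan, and
large-girth irregular graphs}, arXiv:1907.02539.

\bibitem[DM15]{DM} Y.~Deshpande and A.~Montanari, \emph{Improved sum-of-squares lower bounds for hidden
clique and hidden submatrix problems}, COLT 2015, arXiv:1502.06590.

\bibitem[FK03]{FK} U.~Feige and R.~Krauthgamer, \emph{The probable value of the Lov\'asz--Schrijver
relaxations for maximum independent set}, SIAM J. Comput. 32 (2003).

\bibitem[HKPRS18]{HKPRS} S.~B.~Hopkins, P.~Kothari, A.~Potechin, P.~Raghavendra and T.~Schramm,
\emph{On the integrality gap of degree-4 sum of squares for planted clique}, ACM Trans. Algorithms 14
(2018). See also arXiv:1507.05230 and arXiv:1507.05136.

\bibitem[JPRTX21]{JPRTX} C.~Jones, A.~Potechin, G.~Rajendran, M.~Tulsiani and J.~Xu,
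\emph{Sum-of-squares lower bounds for sparse independent set}, arXiv:2111.09250.

\bibitem[KPX24]{KPX} P.~Kothari, A.~Potechin and J.~Xu, \emph{Sum-of-squares lower bounds for
independent set in ultra-sparse random graphs}, arXiv:2406.18429.

\bibitem[MPW15]{MPW} R.~Meka, A.~Potechin and A.~Wigderson, \emph{Sum-of-squares lower bounds for
planted clique}, STOC 2015, arXiv:1503.06447.

\bibitem[Pan21]{Pang} S.~Pang, \emph{SOS lower bound for exact planted clique}, ECCC Report TR21-070.

\bibitem[PX26]{PX} A.~Potechin and J.~Xu, \emph{Sharp Lov\'asz-theta bounds on random graphs},
arXiv:2609.30064.

\bibitem[XFQT26]{XFQT} H.~Xu, S.~Fu, Y.~Qiao and D.~Tao, \emph{Sharp norms from finite structure: graph
matrices and structured chaoses}, arXiv:2609.14266.

\end{thebibliography}

\end{document}
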